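# Minimax Limits of Interaction Pursuit with Independent or Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction pursuit looks for the variables that take part in interactions before looking for the interactions themselves. We determine how strong these variables must be for any method to find them. The model is a multilinear regression of fixed order $D\ge2$ with bounded second moment, an independent error with bounded fourth moment, and no heredity assumption. At most $k$ of the $p$ covariates are active. Each occurs in at most $d$ terms and has mean squared partial derivative at least $\tau$. The covariates are either Gaussian with an unknown well-conditioned covariance matrix, or independent and standardized, with bounded eighth moments and laws bounded away from two-point laws. An adaptive exhaustive search recovers the active set with high probability once $n\tau$ is a large multiple of

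$$\log p+\min\Big\{d\log k,\ \sqrt{k^{D-1}\log p},\ \sqrt{n\log p}\Big\}.$$

When $D\le k\le p/2$ and $k\tau$ is below a constant, a minimax lower bound matches this rate up to a constant. The exception is a range of $d$ just below $\sqrt{k^{D-1}\log p}$, where the gap is at most of order $\log k$. For $\tau\asymp1/k$, unrestricted $d$ and $\log p\le k$, the optimal sample size is of order $k^{3/2}\sqrt{\log p}$ for pairwise models and $k^2\log p$ for every $D\ge4$. For uniform $\pm1$ covariates it is $k^{(D+1)/2}\sqrt{\log p}$. With standard Gaussian covariates, Gaussian errors and weak, dense signals of order $D\ge4$ in ultra-high dimensions, the marginal covariance of squares attains the exact threshold, including its constant.

*Running title:* Limits of Interaction Pursuit

## 1. Introduction

A gene can matter through many interactions, none of which is large enough to be detected alone. The realistic goal is then to identify the gene. The number of possible interactions grows quickly with their order, and it is not clear whether the required sample size must grow with it.

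Much of the literature avoids this growth through heredity, which ties interactions to main effects (Bien et al., 2013; Hao and Zhang, 2014). Without heredity, Thanei et al. (2018) and Yang et al. (2019) accelerated the search over individual interactions. Another line of work uses the effect of an interacting variable on the spread of the response (Paré et al., 2010; Andoni et al., 2014; see also Jiang and Liu, 2014). The interaction pursuit (IP) of Fan, Kong, Li and Lv (2016) ranks variables by the correlation between $X_j^2$ and $Y^2$. Those authors argue that screening variables can be statistically more effective than screening interactions. Their sure screening theorem allows general dependence, but assumes a marginal signal, $o(n^{1/4})$ interactions and, for sub-Gaussian covariates, $\log p=o(n^{1/7})$. It leaves open how much can be gained by targeting variables, and whether squaring the response loses information.

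We answer both questions in the model

$$Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\sum_{|S|\le D}\theta_SX_S,\qquad X_S=\prod_{j\in S}X_j, \tag{1}$$

where $\mathbf x=(X_1,\dots,X_p)^T$, $Ef^2\le1$, and $n$ independent observations are available. The case $D=2$ is the model of Fan et al. The active set $A$ consists of the variables occurring in $f$, and is their set of important features. The strength of variable $j$ is its *influence* $I_j=E(\partial_jf)^2$. For independent standardized covariates, $I_j=\sum_{S\ni j}\theta_S^2$.

We make three contributions, for the independent and Gaussian designs of Condition 2 and the independent errors of Condition 1. First, we prove a lower bound on the influence needed by any screening procedure. Second, we attain it, apart from the logarithmic gap noted in the abstract, without knowing the sparsity, signal strength, noise level or covariance matrix. The procedure that does so is an exhaustive search. Third, we identify a Gaussian regime in which the IP utility is optimal with the exact constant.

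The table gives the resulting optimal sample sizes, up to constants. It assumes that the minimum influence is a small multiple of $1/k$, that any interaction among the $k$ active variables may occur, and that $\max(D,\log p)\le k\le p/2$.

| Order | Coefficients | Gaussian, or independent with at least three levels | Uniform $\pm1$ |
|---|---|---|---|
| $D=2$ | $k^2$ | $k^{3/2}\sqrt{\log p}$ | $k^{3/2}\sqrt{\log p}$ |
| $D=3$ | $k^3$ | $k^2\sqrt{\log p}$ | $k^2\sqrt{\log p}$ |
| $D\ge4$ | $k^D$ | $k^2\log p$ | $k^{(D+1)/2}\sqrt{\log p}$ |

The active variables can thus be found from far fewer observations than there are nonzero coefficients. With three or more levels, the rate stops growing with the order at $D=4$.

The closest earlier work is that of Comminges and Dalalyan (2012), who used the same kind of signal strength for nonparametric variable selection. Their sufficient condition in white noise has the form $n\tau\gtrsim\sqrt{Nk\log(p/k)}+k\log(p/k)$, where $N$ counts the coefficients involving one variable. Our bound removes the factor $k$ from both terms and contains a term free of $N$. Beretta et al. (2025) obtained a square-root rate for feature selection with Boolean functions. The three-term minimum resembles the detection boundary of Ingster et al. (2010) for a single test in linear regression, and related square-root rates occur in variance estimation (Dicker, 2014; Kong and Valiant, 2018). The difficulty here is that the partners of each variable are unknown. The main step is to show that searching for them costs only $\log p$ per variable.

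Section 2 treats screening and its limits. Section 3 gives the selection procedure and its guarantee, and Section 4 discusses what remains open. Proofs and technical lemmas are in the appendices.

## 2. Interaction screening

Write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for Euclidean norm or cardinality. Fix $D\ge2$ and $L\ge105$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $D$ and $L$. For $k,p\ge2$ put

$$N=k^{D-1},\qquad \lambda=\sqrt{(\log p)/n}.$$

Let $\mathcal F(k,d,\tau)$ be the class of functions in (1) such that $\|f\|\le1$, $|A|\le k$, each variable occurs in at most $d$ monomials, and $I_j\ge\tau$ for all $j\in A$. A variable occurs in at most $N$ monomials, so we take $1\le d\le N$. The choice $d=N$ imposes no restriction.

**Condition 1.** The error is independent of $\mathbf x$, with $E\varepsilon=0$ and $E\varepsilon^4\le3$.

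**Condition 2.** One of the following holds.

(a) The $X_j$ are independent, $EX_j=0$, $EX_j^2=1$, $EX_j^8\le L$, and $\kappa_j:=EX_j^4-(EX_j^3)^2-1\ge1/L$.

(b) $\mathbf x\sim \mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.

(c) The $X_j$ are independent and uniform on $\{-1,1\}$.

The number $\kappa_j$ is the residual variance of $X_j^2$ regressed on $(1,X_j)$. It vanishes exactly for two-point laws. The standard Gaussian design belongs to both (a) and (b). Our procedures know $D$, $L$ and which case holds, but nothing else about the design.

### 2.1 A robust form of interaction pursuit

For $y\ge1$, let $\mathrm{MOM}_y(W)$ be the median of the sample means of $W$ over $\lceil8y\rceil$ disjoint blocks of equal, maximal size. The following is a direct extension of Proposition 1 of Fan et al. (2016).

**Proposition 1.** *Under Conditions 1 and 2(a),*

$$I_j=\kappa_j^{-1}\{E(Y^2X_j^2)-E(X_j^3)E(Y^2X_j)-E(Y^2)\}. \tag{2}$$

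*Define $\hat I_j$ by estimating each moment in (2) and in $\kappa_j$ by $\mathrm{MOM}_{2\log p}$, and truncating the estimate of $\kappa_j$ below at $1/L$. If $\|f\|\le1$ and $18\log p\le n$, then $\max_j|\hat I_j-I_j|\le C\lambda$ with probability at least $1-5/p$.*

Thresholding the $\hat I_j$ therefore recovers $A$ in time $O(np)$ when $\tau$ is a large multiple of $\lambda$, whatever the number of interactions.

### 2.2 A lower bound for sure screening

Define

$$\rho_0=\log p+\min\Big\{d\log\Big(1+\frac{\sqrt{N\log p}}d\Big),\ \sqrt{n\log p}\Big\}.$$

**Theorem 1.** *Let $p\ge C$ and $D\le k\le p/2$.*

*(a) Fix any known design satisfying Condition 2(a), and let $\tau\le c\min\{\rho_0/n,1/k\}$. For every procedure $\hat A$ there are $f\in\mathcal F(k,d,\tau)$ and a centered Gaussian error of variance at most one such that*

$$P\big(A\subset\hat A,\ |\hat A\setminus A|\le\sqrt p\big)\le1/5.$$

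*(b) Under Condition 2(c) with $d=N$, the same holds with $\rho_0$ replaced by $\log p+\sqrt{N\log p}$.*

The bound applies even when $\sqrt p$ false positives are allowed. It covers the class in Condition 2(b) through $\Sigma=I_p$. The restriction $\tau\le c/k$ is natural: by Lemma 1, $k$ variables of influence $\tau$ can exist only if $k\tau\le DL$.

### 2.3 Exact optimality of interaction pursuit

If $N\ge n$, $d\ge\sqrt{n\log p}$ and $k\lambda\le1$, Theorem 1 shows that the rate in Proposition 1 cannot be improved. This regime is nonempty for $D\ge4$. For weak Gaussian signals the constant is also optimal. Let $T_j$ be half the sample covariance of $X_j^2$ and $Y^2$, with divisor $n$. This is the IP utility without its normalization.

**Theorem 2.** *Let $\mathbf x\sim \mathcal N(0,I_p)$ and $n\to\infty$. Suppose that $n^\xi\le\log p\le n^{1-\xi}$ for a fixed $\xi>0$, that $N/n\to\infty$, and that $v_n\to0$ with $k\lambda/v_n\to0$. Consider all $f\in\mathcal F(k,N,\tau)$ with $\|f\|^2\le v_n$, and all errors $\mathcal N(0,\sigma^2)$ independent of $\mathbf x$ with $\sigma\le1$. Let $\tau=a\sqrt{2(\log p)/n}$ for a fixed $a>0$.*

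*(a) If $1<a'<a$, the set $\{j:T_j>a'\sqrt{2(\log p)/n}\}$ equals $A$ with probability tending to one, uniformly over this class.*

*(b) If $a<1$, every procedure has worst-case probability of exact recovery at most $a^2+o(1)$.*

For example, the assumptions hold with $D=4$, $k\asymp n^{0.4}$, $\log p\asymp n^{0.1}$ and $v_n=n^{-0.01}$.

## 3. Selection of active variables

### 3.1 A refutation procedure

To improve on the rate $\lambda$, we correlate the response with pilot estimates of the derivatives $\partial_jf$. For a set $U$ of variables, let $\Omega_U=\mathrm{cov}(\mathbf x_U)^{-1}$ and $Z_j=(\Omega_U\mathbf x_U)_j$. If $A\subset U$ and $u$ is a multilinear polynomial of degree less than $D$ in $\mathbf x_{U\setminus j}$, then Lemma 1 gives

$$E(YZ_ju)=E(u\,\partial_jf). \tag{3}$$

This vanishes for inactive $j$, however poor the pilot $u$ is. Pilots therefore need to be informative only for the true active set.

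We compare a candidate set with challengers that bring in $r$ new variables. For unit pilots, the sum of the $r$ scores has standard deviation $O(\sqrt r)$, and there are $p^{O(r)}$ challengers. The uniform error is thus $O(r\lambda)$, or $O(\lambda)$ per variable. Counting competitors by their distance from the truth is standard in support recovery (Wainwright, 2009). We also borrow from median-of-means tournaments (Lugosi and Mendelson, 2020) and from the use of arbitrary pilots in floodgate (Zhang and Janson, 2020).

Split the sample into five parts of size $m=\lfloor n/5\rfloor$. The constants $c_0,c_1$ below are small, and $C_0,C_1$ are large. Only sets of size at most $k_0=c_0n/\log p$ are considered. If $k_0<1$, return the empty set.

Under Conditions 2(a) and 2(c), every estimate of $\Omega_U$ is the identity. Under Condition 2(b), it is $\hat\Sigma_U^{-1}/a_{m,|U|}$. Here $\hat\Sigma_U$ is the sample second-moment matrix from the indicated part, and $a_{m,|U|}$ is the deterministic correction defined in Lemma 3.

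**Pilots.** Fix a set $B'$ and $j\in B'$, and put $k'=\max(|B'|,2)$. Let $\mathcal U_j$ be the span of the $X_S$ with $S\subset B'\setminus j$ and $|S|\le D-1$. Let $\tilde\Omega$ estimate $\Omega_{B'}$ from part 2, and put $\tilde Z_j=(\tilde\Omega\mathbf x_{B'})_j$.

1. *Sparse pilots.* There is one for each integer $1\le\ell\le k'^{D-1}$ with $\ell\log k'\le c_0n$. Let $\mathcal G$ consist of the nonzero $u\in\mathcal U_j$ with at most $\ell$ monomials and integer coefficients of magnitude at most $k'^{C_1}$. Put $y'=\log|\mathcal G|+3\log p$. Compute $\nu(u)^2=\mathrm{MOM}_{c_1n}(u^2)$ on part 1 and $\alpha(u)=\mathrm{MOM}_{y'}(Y\tilde Z_ju)$ on part 3. Set $\hat u_j=u/\nu(u)$ for a maximizer $u$ of $\alpha(u)/\nu(u)$.

2. *Dense pilot.* Let $\phi$ be the vector of monomials spanning $\mathcal U_j$, and let $\hat\beta$ be the mean of $Y\tilde Z_j\phi$ on part 3. Set
$$\hat u_j=\phi^T\hat G^{-1}\hat\beta\big/(\hat\beta^T\hat G^{-1}\hat\beta)^{1/2}.$$
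Under Conditions 2(a) and 2(c), $\hat G=I$. Under Condition 2(b), $\hat G$ is the mean of $\phi\phi^T$ on part 1, and this pilot is used only if $k'^{D-1}\le c_0n$.

A pilot that is undefined is set to zero.

**Comparisons.** For $B'\ne B$ with $|B|\le|B'|$, put $U=B\cup B'$, $R=B'\setminus B$, $r=|R|\ge1$ and $y=(D+4)r\log p$. Let $\hat\Omega$ estimate $\Omega_U$ from part 4, and put $\hat Z_j=(\hat\Omega\mathbf x_U)_j$. For each type of pilot available for $B'$, compute on part 5

$$T=\mathrm{MOM}_y\Big(Y\sum_{j\in R}\hat Z_j\hat u_j\Big). \tag{4}$$

We also use a squared-response statistic. Under Condition 2(a) it is $T=\sum_{j\in R}\hat I_j$. Under Condition 2(b), provided $k'\le\sqrt n$, it is

$$T=\mathrm{MOM}_y\Big(\tfrac12Y^2\sum_{j\in R}(\hat Z_j^2-\hat\Omega_{jj})\Big), \tag{5}$$

again computed on part 5. Under Condition 2(c) it is omitted.

Say that $B$ is *refuted* if one of these statistics exceeds $C_0r\lambda$ for some $B'$. The estimate $\hat A$ is a smallest unrefuted set, or the empty set if there is none.

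### 3.2 Exact recovery at the minimax rate

Define

$$\rho=\log p+\min\big\{d\log k,\ \sqrt{N\log p},\ \sqrt{n\log p}\big\}, \tag{6}$$

with the last entry of the minimum omitted under Condition 2(c).

**Theorem 3.** *Assume Conditions 1 and 2. If $K\ge C$ and $\tau\ge K\rho/n$, then for every $f\in\mathcal F(k,d,\tau)$,*

$$P(\hat A=A)\ge1-C/K-C/p.$$

*The procedure does not use $k$, $d$, $\tau$, $\Sigma$ or the error law.*

The three entries of the minimum correspond to the sparse pilots, the dense pilot and the squared response. In the dense case $\partial_jf$ need not be estimable, since the pilot only needs an inner product of order $\lambda$ with it.

Under Conditions 2(a) and 2(b), the rate $\rho$ compares with the lower bound $\rho_0$ as follows.

- If $d\ge\sqrt{N\log p}$, then $\rho\lesssim\rho_0$, because $\log(1+z)\ge z\log2$ on $[0,1]$.
- If $d=N$, then $\rho\lesssim\rho_0$, because either the previous case applies or $\rho\le2\log p$.
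- If $d\le k^{-\eta}\sqrt{N\log p}$ with $0<\eta\le1$, then $\rho\le\rho_0/\eta$.
- In all cases, $\rho\lesssim\rho_0\log k$.

Solving for $n$ when $d=N$ gives the following.

**Corollary 1.** *Assume Condition 1, and let $p\ge C$, $D\le k\le p/2$ and $k\tau\le c$. Over either design class 2(a) or 2(b), the minimax sample size for recovering $A$ with probability $0.9$ on $\mathcal F(k,N,\tau)$ is of order*

$$\frac{\log p}{\tau}+\min\Big\{\frac{\sqrt{k^{D-1}\log p}}{\tau},\ \frac{\log p}{\tau^2}\Big\}.$$

*Under Condition 2(c) it is of order $(\log p+\sqrt{k^{D-1}\log p})/\tau$.*

Taking $\tau\asymp1/k$ gives the table in the Introduction.

Theorem 3 also quantifies the benefit of selecting variables first. For independent covariates, $\theta_S=E(YX_S)$. Let $0<\delta\le1/e$ and $y=D\log(|A|+1)+\log(1/\delta)$, and suppose $9y\le n$. By Lemmas 1 and 2, all coefficients with $S\subset A$ can be estimated to within $C\sqrt{y/n}$ with probability $1-\delta$. Once $A$ is found, an individual interaction therefore pays $\log k$ in place of $\log p$.

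## 4. Discussion

In the designs studied here, the squared response supplies information that no amount of computation can replace. It is the reason that the optimal rate stops growing with the interaction order. For two-level designs, where the squares are constant, the rate keeps growing.

Three questions remain open. The procedure of Section 3 searches over subsets, and we do not know whether the pairwise rate $k^{3/2}\sqrt{\log p}$ is attainable in polynomial time. The bounds can differ by a logarithmic factor when $d$ is just below $\sqrt{N\log p}$. Finally, we have not treated dependent non-Gaussian designs, powers of a single covariate or heteroscedastic errors. The last two invalidate the squared-response identity (2).

## Appendix A: Proofs of Proposition 1 and Theorems 1–3

We use the standard consequence of data processing that, for any event $\mathcal E$,

$$P(\mathcal E)\log\{1/Q(\mathcal E)\}\le\mathrm{KL}(P\|Q)+\log2. \tag{A.1}$$

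### A.1. Proof of Proposition 1

Let $H=\{X_j^2-E(X_j^3)X_j-1\}/\kappa_j$. Then $EH=E(X_jH)=0$ and $E(X_j^2H)=1$. Write $Y=V+X_j\partial_jf$, where $(V,\partial_jf)$ is independent of $X_j$. Expanding the square gives $E(Y^2H)=I_j$, which is (2).

By Lemma 1, Hölder's inequality and the independence of $\varepsilon$, the variables $Y^2X_j^2$, $Y^2X_j$, $Y^2$, $X_j^3$ and $X_j^4$ have bounded second moments. By Lemma 2, all their estimated means are within $C\lambda$ of the truth, except with probability $5p\cdot p^{-2}$. The map from these five numbers to $\hat I_j$ is Lipschitz on bounded sets. ∎

### A.2. Proof of Theorem 1

Put $A_0=\{1,\dots,k-1\}$, $J=\{k,\dots,p\}$ and $f_0=\sqrt\tau\sum_{l\in A_0}X_l$. Let $P_0$ be the law of the sample with regression function $f_0$ and $\mathcal N(0,1)$ errors. Let $\mathcal S$ be the family of subsets of $A_0$ of size $D-1$. Its cardinality $N_0$ satisfies $N_0\asymp N$.

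For each $j\in J$ we construct a prior on functions $f=f_0+g$ with active set $A_0\cup\{j\}$, giving mass at least $1/2$ to $\mathcal F(k,d,\tau)$. Let $P_j$ be the resulting mixture law. We also construct a law $\tilde P_j$ with

$$\mathrm{KL}(P_j\|\tilde P_j)\le0.01\log p,\qquad \int\frac{(d\tilde P_j)^2}{dP_0}\le p^{0.01}. \tag{A.2}$$

**Step 1: (A.2) suffices.** Under $P_j$, success implies the event $\mathcal E_j=\{j\in\hat A,\ |\hat A\cap J|\le2\sqrt p\}$. Since $\sum_{j\in J}P_0(\mathcal E_j)\le2\sqrt p$, some $j$ has $P_0(\mathcal E_j)\le4/\sqrt p$. For large $p$, the Cauchy–Schwarz inequality gives $\tilde P_j(\mathcal E_j)\le p^{-1/5}$, and (A.1) then gives $P_j(\mathcal E_j)\le1/10$. Hence some $f$ in the class has success probability at most $1/5$.

**Step 2: the term $\log p$.** Suppose $n\tau\le Cc\log p$. Take $g=\sqrt\tau X_j$, $\mathcal N(0,1)$ errors and $\tilde P_j=P_0$. Then $f\in\mathcal F(k,1,\tau)$, and the divergence is $n\tau/2$. So (A.2) holds for small $c$. This also settles $d=1$, since then $\rho_0\lesssim\log p$.

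**Step 3: the rest of part (a).** Now let $d\ge2$ and $h=\min(d-1,N_0)$, so that $h\asymp d$ and $h\le d$. Put $z=\sqrt{N\log p}/h$. If Step 2 does not apply, then

$$n\tau\le c'h\log(1+z),\qquad n\tau^2\le c'^2\log p,$$

where $c'\le1$ is a constant multiple of $c$.

We use a sparse sign prior of the kind common in signal detection (Baraud, 2002; Ingster et al., 2010). Choose $h$ disjoint subfamilies of $\mathcal S$, each of size $M=\lfloor N_0/h\rfloor\ge N_0/(2h)$. Independently for $i\le h$, draw $S_i$ uniformly from the $i$th subfamily and draw a uniform sign $\eta_i$. Set

$$g=\sqrt{\tau/h}\;X_j\sum_{i=1}^h\eta_iX_{S_i},$$

and use $\mathcal N(0,1)$ errors. Then $\|f\|^2=k\tau\le1$, all active influences are at least $\tau$, and each variable occurs in at most $h+1\le d$ monomials.

Let $\tilde P_j$ be the mixture obtained by replacing $g$ with $\tilde g=g1\{|g|\le1\}$. Lemma 1 gives $Eg^4\lesssim\tau^2$, so $\|g-\tilde g\|^2\lesssim\tau^2$. By convexity, $\mathrm{KL}(P_j\|\tilde P_j)\lesssim n\tau^2$.

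Let $g'$ be an independent draw from the prior, and let $E_{\mathbf x}$ denote expectation over the covariates. Then

$$|E_{\mathbf x}\tilde g\tilde g'-E_{\mathbf x}gg'|\le E_{\mathbf x}|gg'|(g^2+g'^2)\lesssim\tau^2.$$

Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

$$\int\frac{(d\tilde P_j)^2}{dP_0}=E_{g,g'}\big(E_{\mathbf x}e^{\tilde g\tilde g'}\big)^n\le e^{Cn\tau^2}E_{g,g'}e^{nE_{\mathbf x}gg'}=e^{Cn\tau^2}\Big\{1+\frac{\cosh(n\tau/h)-1}{M}\Big\}^h.$$

For $s\ge0$ we have $\cosh s-1\le(e^s-1)^2/2$. Also $e^{n\tau/h}-1\le(1+z)^{c'}-1\le c'z$. The logarithm of the last factor is therefore at most $h^2c'^2z^2/N_0\lesssim c'^2\log p$. This proves (A.2) for small $c$.

**Step 4: part (b).** For $0<t\le1/2$, take

$$g=\sqrt{t/N_0}\;X_j\sum_{S\in\mathcal S}\zeta_SX_S, \tag{A.3}$$

with independent standard normal $\zeta_S$, and use $\mathcal N(0,1-t)$ errors. Given the covariates, the vector of residuals $Y_i-f_0(\mathbf x_i)$ is $\mathcal N(0,I+\Gamma)$ under $P_j$, where

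$$\Gamma_{ii'}=tX_{ij}X_{i'j}N_0^{-1}\sum_{S\in\mathcal S}X_{iS}X_{i'S}-t1\{i=i'\}.$$

The eigenvalues $\gamma$ of $\Gamma$ are at least $-t$, so they satisfy $\gamma-\log(1+\gamma)\le\gamma^2/\{2(1-t)\}$. For $i\ne i'$, orthonormality gives $E\Gamma_{ii'}^2=t^2/N_0$. Hence, for any independent standardized design,

$$\mathrm{KL}(P_j\|P_0)\le\frac{E\|\Gamma\|_F^2}{4(1-t)}\le\frac{nE\Gamma_{11}^2+n^2t^2/N_0}{4(1-t)}. \tag{A.4}$$

Under Condition 2(c), $\Gamma_{11}=0$. If Step 2 does not apply, then $n\tau\le2c\sqrt{N\log p}$. Taking $t=100\tau$ and $\tilde P_j=P_0$ gives (A.2) for small $c$.

Finally, $\|g\|^2$ is distributed as $t\chi^2_{N_0}/N_0$. Chernoff's bound gives $P(\|g\|^2<\tau)\le\sqrt{e/100}$, and Markov's inequality gives $P(\|g\|^2>1/2)\le2t$. Since $k\tau\le c$, the prior gives the class mass at least $1/2$. ∎

### A.3. Proof of Theorem 2

**Part (a).** Write $T_j=\sum_iw_i(X_{ij}^2-1)$ with $w_i=(Y_i^2-\overline{Y^2})/(2n)$. By Gaussian hypercontractivity, every fixed moment of $Y$ is bounded, and $\mathrm{var}(Y^2)\le2+o(1)$. Thus, with probability tending to one,

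$$|w|^2\le\frac{2+o(1)}{4n},\qquad \max_i|w_i|\le n^{-1+\xi/4}.$$

For $j\notin A$, column $j$ is independent of $w$. We use the weighted chi-square bound of Laurent and Massart (2000, Lemma 1),

$$P\big(T_j>2|w|\sqrt y+2y\max_i|w_i|\ \big|\ w\big)\le e^{-y}.$$

It holds for weights of either sign, because $\log Ee^{s(X_j^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. With $y=a'\log p$, the cutoff is at most $(\sqrt{2a'}+o(1))\lambda<a'\sqrt2\lambda$. A union bound excludes all inactive variables.

For $j\in A$, identity (2) and the Marcinkiewicz–Zygmund inequality give $\|T_j-I_j\|_q\le C_qn^{-1/2}$ for every fixed $q\ge2$. Since $k\le\sqrt n$ eventually, taking $q>1/\xi$ gives

$$\max_{j\in A}|T_j-I_j|=O_P(k^{1/q}n^{-1/2})=o_P(\lambda).$$

So all active variables are retained. These bounds are uniform over the class.

**Part (b).** Use the prior (A.3) with $t=a'\sqrt2\lambda$, where $a<a'<1$. As $N_0\to\infty$, we have $\|g\|^2/t\to1$ in probability. So the prior gives the class mass $1-o(1)$.

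Let $V=N_0^{-1}\sum_{S\in\mathcal S}X_S^2$. Only a fraction $O(1/k)$ of pairs in $\mathcal S$ intersect, so $EV^2=1+o(1)$. Therefore $E\Gamma_{11}^2=t^2(3EV^2-1)=(2+o(1))t^2$. Since $n/N_0\to0$, (A.4) gives

$$\mathrm{KL}(P_j\|P_0)\le(a'^2+o(1))\log p.$$

The events $\{\hat A=A_0\cup\{j\}\}$, $j\in J$, are disjoint, so one has $P_0$-probability at most $2/p$. By (A.1), its $P_j$-probability is at most $a'^2+o(1)$. Let $a'$ decrease to $a$. ∎

### A.4. Proof of Theorem 3

The constants are chosen in the order $C_1,c_1,c_0,C_0$, and then $K$ is taken large. Norms and expectations of estimated functions refer to a fresh observation, with the estimates held fixed.

By Lemma 1, $|A|\tau\le DL$. Since $\tau\ge K\lambda^2$, we have $|A|\le k_0$. The case $k_0<1$ is then trivial, so assume $k_0\ge1$. For small $c_1$ and $c_0$, all confidence levels and set sizes below lie in the ranges required by Lemmas 2 and 3.

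**Step 1: accuracy of one comparison.** Fix a pair $(B,B')$ with $A\subset U$. For (4) put $\mu=\sum_{j\in R}E(\hat u_j\partial_jf)$, and for the squared-response statistic put $\mu=\sum_{j\in R}I_j$. We show that each statistic (4) or (5) satisfies

$$P(|T-\mu|>C_0r\lambda)\le Ce^{-y}. \tag{A.5}$$

*Norms of the pilots.* By Lemmas 1 and 2, for small $c_1$, the relation

$$\tfrac12\|u\|^2\le\nu(u)^2\le\tfrac32\|u\|^2 \tag{A.6}$$

fails for a given $u$ with probability at most $e^{-c_1n}$. Moreover, $\log|\mathcal G|\lesssim\ell\log k'\le c_0n$.

Under Condition 2(b), the dense pilot is unchanged by a change of basis in $\mathcal U_j$. In the other cases the monomials are orthonormal. We may therefore always analyze it with $\phi$ orthonormal. Lemmas 1 and 4 give $\hat G\succeq I/2$ except with probability $2e^{-c_1n}$, and then

$$\|\hat u_j\|^2=\frac{\hat\beta^T\hat G^{-2}\hat\beta}{\hat\beta^T\hat G^{-1}\hat\beta}\le2.$$

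Since $r\le e^y$ and $y\lesssim c_0n$, for small $c_0$ all pilots of a given type satisfy $\|\hat u_j\|^2\le2$ for $j\in R$, except with probability $2e^{-y}$. Condition on parts 1–3 and assume this event.

*The statistic (4).* Put $g_0=\sum_{j\in R}Z_j\hat u_j$. By Lemma 1,

$$\|g_0\|^2=\sum_{j\in R}E(\hat u_j\partial_jg_0)\le\sqrt{2r}\sqrt{DL}\,\|g_0\|.$$

Thus $\|g_0\|\lesssim\sqrt r$, and (3) gives $E(Yg_0)=\mu$.

Write $\Delta=\hat\Omega-\Omega_U$, which is zero except under Condition 2(b). Then

$$g:=\sum_{j\in R}\hat Z_j\hat u_j=g_0+\mathcal L(\Delta),\qquad \mathcal L(\Delta)=\sum_{j\in R}(\Delta\mathbf x_U)_j\hat u_j.$$

Hölder's inequality and Lemma 1 give $\|\mathcal L(\Delta)\|\lesssim\sum_{j\in R}|\Delta_{j\cdot}|$. As a map into $L^2$, $\mathcal L$ therefore has operator norm $O(\sqrt r)$. Its squared Hilbert–Schmidt norm is $\sum_{j\in R,l\in U}\|X_l\hat u_j\|^2\lesssim r|U|$.

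Apply Lemma 3 to $\mathcal L$ and to the scalar map $\Delta\mapsto E\{f\mathcal L(\Delta)\}$. Except with probability $4e^{-y}$,

$$\|\mathcal L(\Delta)\|\lesssim\sqrt{r(|U|+y)/n}\lesssim\sqrt r,\qquad |E(Yg)-\mu|\lesssim\sqrt{ry/n}\lesssim r\lambda.$$

Hence $\|Yg\|\lesssim\sqrt r$ by Lemma 1. Lemma 2, applied on part 5, proves (A.5).

*The statistic (5).* Now put $g=\frac12\sum_{j\in R}(\hat Z_j^2-\hat\Omega_{jj})$ and $e_j=(\Delta\mathbf x_U)_j$. Then

$$g=\tfrac12\sum_{j\in R}\{Z_j^2-(\Omega_U)_{jj}\}+\sum_{j\in R}\big(Z_je_j-\tfrac12\Delta_{jj}\big)+\tfrac12\sum_{j\in R}e_j^2=:g_1+g_2+g_3.$$

We have $Eg_1=0$. Gaussian integration by parts, applied twice, gives $E(Y^2g_1)=\frac12\sum_{j\in R}E\partial_j^2(f^2)=\mu$.

Let $W$ be $1$ or $Y^2$. The quantity $E(Wg_2)$ is a linear functional of $\Delta$ with norm $O(\sqrt r)$. Also $E(Wg_3)\lesssim\|\Delta_{R\cdot}\|_F^2$. Restriction to the rows in $R$ has operator norm one and squared Hilbert–Schmidt norm $r|U|$. By Lemma 3, except with probability $Ce^{-y}$,

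$$|E(Wg_2)|\lesssim r\lambda,\qquad E(Wg_3)\lesssim(r|U|+y)/n\lesssim r\lambda,\qquad \|\hat\Omega\|_{\rm op}\le5L.$$

The middle bound uses $|U|\le2\sqrt n$ and $\lambda\le1$.

It follows that $|E(Y^2g)-\mu|\lesssim r\lambda$, and that $|Eg|\lesssim r\lambda\lesssim\sqrt r$ because $r\le k_0$. Moreover,

$$\mathrm{var}(g)=\tfrac12\|(\hat\Omega\Sigma_U\hat\Omega)_{RR}\|_F^2\lesssim r.$$

Thus $\|Y^2g\|\lesssim\sqrt r$, and Lemma 2 again proves (A.5).

**Step 2: the union bound.** Consider all comparisons of the forms $(A,B')$ and $(B,A)$. For a given $r$, such a pair is specified by its form, the $r$ variables added and the at most $r$ variables removed. There are at most $2p^{3r}$ pairs, each with at most $p^{D-1}+2$ statistics. By (A.5), the probability that any of them violates $|T-\mu|\le C_0r\lambda$ is at most

$$C\sum_{r\ge1}p^{3r+D-1-(D+4)r}\le C/p.$$

Under Condition 2(a), Proposition 1 gives the same conclusion for all statistics $\sum_{j\in R}\hat I_j$.

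Suppose there is no violation. For $(A,B')$ every $j\in R$ is inactive, so $\mu=0$ and $A$ is not refuted. If $A$ is empty, we are done. Otherwise it suffices to find one type of statistic, available for $B'=A$, such that

$$\text{each }j\in A\text{ contributes more than }2C_0\lambda\text{ to }\mu. \tag{A.7}$$

Indeed, $A$ then refutes every $B\ne A$ with $|B|\le|A|$, so $\hat A=A$. The pilots for $B'=A$ do not depend on $B$. Hence (A.7) involves only $|A|$ events.

From now on replace $k$ by $\max(|A|,2)$, redefine $N=k^{D-1}$, and replace $d$ by $\min(d,N)$. This does not increase $\rho$, and it gives $k\tau\le2DL$.

**Step 3: the squared response.** Suppose that Condition 2(a) or 2(b) holds and $\tau\ge K\sqrt{c_0}\lambda$. For large $K$ we have $k\le2DL/\tau\le\sqrt n$, so the squared-response statistic is available. Also $I_j>2C_0\lambda$ on $A$, which is (A.7).

This covers the third entry of the minimum in (6). Under Condition 2(b) it also covers the second entry when $N>c_0n$.

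**Step 4: the sparse pilot.** Suppose $n\tau\ge K(\log p+d\log k)$. Since $\tau\le DL$, the pilot with $\ell=d$ is available for large $K$. Fix $j\in A$. The polynomial $v=\partial_jf\in\mathcal U_j$ has at most $d$ monomials.

We first approximate its direction on the grid $\mathcal G$. Its coefficients satisfy

$$v_S=E\partial_Sv-\sum_{S'\supsetneq S}v_{S'}EX_{S'\setminus S},$$

where $\partial_S=\prod_{l\in S}\partial_l$, and Lemma 1 gives $|E\partial_Sv|\lesssim\|v\|$. Downward induction on $|S|$ yields $\max_S|v_S|\le(CN)^D\|v\|$. Rounding all coefficients of an element of $\mathcal U_j$ to the nearest integers changes it by at most $CN$ in norm.

Choose $s>0$ with $\|sv\|=2CN$, and round $sv$ to $u^*$. For large $C_1$ we have $u^*\in\mathcal G$ and $\|u^*-sv\|\le\|sv\|/2$. Therefore

$$E(u^*v)\ge\|u^*\|\|v\|/3.$$

For $u\in\mathcal G$, identity (3) shows that $E(Y\tilde Z_ju)-E(uv)$ is a linear functional of $\tilde\Omega-\Omega_A$ with norm $O(\|u\|)$. When $\|\tilde\Omega\|_{\rm op}\le5L$, we also have $\|Y\tilde Z_ju\|\lesssim\|u\|$. Lemmas 2 and 3 at level $y'$, with a union bound, give

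$$|\alpha(u)-E(uv)|\lesssim\|u\|\sqrt{y'/n}\lesssim\|u\|\sqrt{\tau/K}$$

for all $u\in\mathcal G$ and $j\in A$, except with probability $C/p$. As in Step 1, (A.6) holds for all these $u$ and $j$ except with probability $C/p$. Comparing the maximizer with $u^*$ gives

$$E(\hat u_j\partial_jf)\ge\sqrt\tau/4-C\sqrt{\tau/K}\ge\sqrt K\lambda/8.$$

This proves (A.7) for large $K$.

**Step 5: the dense pilot.** In the remaining case, $n\tau\ge K(\log p+\sqrt{N\log p})$ and the dense pilot is available. Fix $j\in A$ and take $\phi$ orthonormal. Its dimension is at most $N$. Let $v$ now be the coordinate vector of $\partial_jf$, so that $|v|^2=I_j$, and put $w=\hat G^{-1}v$. We expose parts 1, 2 and 3 in turn.

*Part 1.* By Lemmas 1 and 4 and Chebyshev's inequality, $\hat G\succeq I/2$ and $v^T\hat Gv\le2|v|^2$, except with probability $C/n$. Since $|v|^4\le(v^T\hat Gv)(v^T\hat G^{-1}v)$, we then have

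$$|w|\le2|v|,\qquad w^Tv\ge|v|^2/2. \tag{A.8}$$

*Part 2.* Put $\beta=E(Y\tilde Z_j\phi)$ and $\Delta=\tilde\Omega-\Omega_A$. By (3), $\beta-v=E\{f(\Delta\mathbf x_A)_j\phi\}$. By Bessel's inequality and Lemma 1, this linear map of $\Delta$ has bounded operator norm. It depends on one row only, so its squared Hilbert–Schmidt norm is $O(k)$. Lemma 3 at level $3\log p$ gives, except with probability $Cp^{-3}$,

$$\|\tilde\Omega\|_{\rm op}\le5L,\qquad|\beta-v|^2\lesssim\frac{k+\log p}n,\qquad|w^T(\beta-v)|\lesssim|v|\lambda. \tag{A.9}$$

*Part 3.* The vector $\hat\beta-\beta$ is the mean of $m$ independent copies of $\zeta=Y\tilde Z_j\phi-\beta$. By Lemma 1, $\|b^T\zeta\|_4\lesssim|b|$ for every $b$. Hence $\mathrm{cov}(\zeta)\preceq CI$ and $E|\zeta|^4\lesssim N^2$. Expanding the sums gives

$$E\{w^T(\hat\beta-\beta)\}^4\lesssim\frac{|v|^4}{n^2},\qquad E|\hat\beta-\beta|^2\lesssim\frac Nn,$$

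$$\mathrm{var}\big(|\hat\beta-\beta|^2\big)\le\frac{E|\zeta|^4}{m^3}+\frac{2\|\mathrm{cov}(\zeta)\|_F^2}{m^2}\lesssim\frac{N^2}{n^3}+\frac N{n^2}.$$

By Markov's and Chebyshev's inequalities, for large $K$,

$$|w^T(\hat\beta-\beta)|\le|v|^2/8,\qquad|\hat\beta-\beta|^2\le\sqrt K\,N/n, \tag{A.10}$$

except with probability $C(n\tau)^{-2}+CK^{-1}(1/n+1/N)$.

We have $k\le N$, $k/n\lesssim1/K$ and $(n\tau)^2\gtrsim K^2k$. So (A.8)–(A.10) hold for all $j\in A$, except with probability $C/K+C/p$. Because $|v|\ge\sqrt K\lambda$, they imply

$$w^T\hat\beta\ge I_j/4,\qquad \hat\beta^T\hat G^{-1}\hat\beta\le2|\hat\beta|^2\lesssim I_j+\sqrt K\,N/n.$$

Consequently,

$$E(\hat u_j\partial_jf)=\frac{w^T\hat\beta}{(\hat\beta^T\hat G^{-1}\hat\beta)^{1/2}}\gtrsim\min\Big\{\sqrt\tau,\ K^{-1/4}\tau\sqrt{n/N}\Big\}\ge\sqrt K\lambda.$$

This proves (A.7) for large $K$. ∎

## Appendix B: Technical lemmas

Let $\mathcal P$ be the space of multilinear polynomials of degree at most $D$ under Conditions 2(a) and 2(c). Under Condition 2(b), let it contain all polynomials of degree at most $D$.

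**Lemma 1.** *Assume Conditions 1 and 2 and $\|f\|\le1$, and let $g\in\mathcal P$.*

*(i) Each of $\|g\|_8$, $\|Yg\|_4$ and $\|Y^2g\|$ is at most $C\|g\|$.*

*(ii) $\sum_j\|\partial_jg\|^2\le DL\|g\|^2$.*

*(iii) If $g$ depends only on $\mathbf x_U$, $j\in U$, and $u\in\mathcal P$ depends only on $\mathbf x_{U\setminus j}$, then $E(gZ_ju)=E(u\,\partial_jg)$.*

**Proof.** In the Gaussian case, the bound on $\|g\|_8$ is hypercontractivity (Janson, 1997, Chapter 5). The Hermite expansion gives $E(\nabla g^T\Sigma\nabla g)\le D\|g\|^2$, which implies (ii). Part (iii) is Gaussian integration by parts.

In the independent case, write $g=Eg+\sum_jX_jg_j$, where $g_j$ has smaller degree than $g$ and depends only on $X_1,\dots,X_{j-1}$. The summands are martingale differences. Burkholder's and Minkowski's inequalities give

$$\|g-Eg\|_8^2\le C\sum_j\|X_j\|_8^2\|g_j\|_8^2.$$

Since $\sum_j\|g_j\|^2=\mathrm{var}(g)$, induction on the degree bounds $\|g\|_8$. Part (ii) follows from orthonormality of the monomials, and (iii) holds because $g$ is affine in $X_j$.

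In both cases, the other bounds in (i) follow from $\|fg\|_4\le\|f\|_8\|g\|_8$, from $\|f^2g\|\le\|f\|_8^2\|g\|_4$, and from the independence of $\varepsilon$. ∎

**Lemma 2.** *For $m$ independent copies of $W$ and $1\le y\le m/9$,*

$$P\big\{|\mathrm{MOM}_y(W)-EW|>9\|W\|\sqrt{y/m}\big\}\le e^{-y}.$$

**Proof.** There are $b=\lceil8y\rceil\le9y$ blocks, each of size at least $m/(2b)$. By Chebyshev's inequality, each block mean exceeds the stated error with probability at most $1/4$. By Hoeffding's inequality, at least half do so with probability at most $e^{-b/8}$. ∎

For an $m\times q$ matrix $G$, put $\psi(G)=\chi\{(G^TG/m)^{1/2}\}$, where $\chi(s)=\max(|s|,1/2)^{-2}$ acts on eigenvalues. Define $a_{m,q}=q^{-1}E\,\mathrm{tr}\,\psi(G)$ for $G$ with independent standard normal entries.

**Lemma 3.** *Assume Condition 2(b). Let $|U|=q\le m/16$ and $1\le y\le m/32$, and compute $\hat\Omega=\hat\Sigma_U^{-1}/a_{m,q}$ from $m$ observations. Let $\mathcal L$ be a fixed linear map from the $q\times q$ matrices, with the Frobenius norm, into a Hilbert space. With probability at least $1-2e^{-y}$, we have $\|\hat\Omega\|_{\rm op}\le5L$ and*

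$$\|\mathcal L(\hat\Omega-\Omega_U)\|\le Cm^{-1/2}\big(\|\mathcal L\|_{\rm HS}+\sqrt y\,\|\mathcal L\|_{\rm op}\big).$$

**Proof.** Write the data matrix as $G\Sigma_U^{1/2}$, and put

$$\Phi(G)=a_{m,q}^{-1}\Sigma_U^{-1/2}\psi(G)\Sigma_U^{-1/2}.$$

Rotational invariance gives $E\psi(G)=a_{m,q}I$, so $E\Phi(G)=\Omega_U$. Since $\chi(s)\ge(s^2+1/4)^{-1}$, Jensen's inequality gives $a_{m,q}\ge4/5$. Hence $\|\Phi(G)\|_{\rm op}\le5L$.

The function $\chi$ is $16$-Lipschitz. For symmetric $H$ and $H'$, expansion in their eigenbases gives $\|\chi(H)-\chi(H')\|_F\le16\|H-H'\|_F$. The matrix $\psi(G)$ is the lower right block of $\chi(H)$ for

$$H=m^{-1/2}\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$

So $\Phi$ is $Cm^{-1/2}$-Lipschitz in the Frobenius norm.

The Gaussian Poincaré inequality, applied to each coordinate of $\mathcal L\Phi$, gives $E\|\mathcal L(\Phi-\Omega_U)\|^2\lesssim\|\mathcal L\|_{\rm HS}^2/m$. Gaussian concentration for the norm then gives the stated bound for $\Phi$, except with probability $e^{-y}$.

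Finally, the smallest singular value of $G$ is below $\sqrt m-\sqrt q-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\sqrt m/4$ shows that $\Phi(G)=\hat\Omega$ except with probability $e^{-m/32}\le e^{-y}$. ∎

**Lemma 4** (Oliveira, 2016; Theorem 3.1 of the arXiv version). *Let $\phi\in\mathbb R^q$ satisfy $E\phi\phi^T=I$ and $\|b^T\phi\|_4^2\le h|b|^2$ for all $b$, where $h>1$. Let $\hat G$ be the mean of $m$ independent copies of $\phi\phi^T$. For $y>0$, with probability at least $1-2e^{-y}$,*

$$\hat G\succeq\big\{1-7h\sqrt{(q+2y)/m}\big\}I.$$

## References

Andoni, A., Panigrahy, R., Valiant, G. and Zhang, L. (2014), "Learning sparse polynomial functions," *Proceedings of SODA*.

Baraud, Y. (2002), "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 8, 577–606.

Beretta, L., Harms, N. and Koch, C. (2025), "Feature selection and junta testing are statistically equivalent," preprint.

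Bien, J., Taylor, J. and Tibshirani, R. (2013), "A lasso for hierarchical interactions," *Annals of Statistics*, 41, 1111–1141.

Comminges, L. and Dalalyan, A. S. (2012), "Tight conditions for consistency of variable selection in the context of high dimensionality," *Annals of Statistics*, 40, 2667–2696.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dicker, L. H. (2014), "Variance estimation in high-dimensional linear models," *Biometrika*, 101, 269–284.

Fan, Y., Kong, Y., Li, D. and Lv, J. (2016), "Interaction pursuit with feature screening and selection," arXiv:1605.08933.

Hao, N. and Zhang, H. H. (2014), "Interaction screening for ultrahigh-dimensional data," *Journal of the American Statistical Association*, 109, 1285–1301.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010), "Detection boundary in sparse regression," *Electronic Journal of Statistics*, 4, 1476–1526.

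Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Jiang, B. and Liu, J. S. (2014), "Variable selection for general index models via sliced inverse regression," *Annals of Statistics*, 42, 1751–1786.

Kong, W. and Valiant, G. (2018), "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

Laurent, B. and Massart, P. (2000), "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 28, 1302–1338.

Lugosi, G. and Mendelson, S. (2020), "Risk minimization by median-of-means tournaments," *Journal of the European Mathematical Society*, 22, 925–965.

Oliveira, R. I. (2016), "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, 166, 1175–1194; arXiv:1312.2903.

Paré, G., Cook, N. R., Ridker, P. M. and Chasman, D. I. (2010), "On the use of variance per genotype as a tool to identify quantitative trait interaction effects," *PLoS Genetics*, 6, e1000981.

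Thanei, G.-A., Meinshausen, N. and Shah, R. D. (2018), "The xyz algorithm for fast interaction search in high-dimensional data," *Journal of Machine Learning Research*, 19.

Wainwright, M. J. (2009), "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Transactions on Information Theory*, 55, 5728–5741.

Yang, S., Shen, Y. and Sanghavi, S. (2019), "Interaction hard thresholding: consistent sparse quadratic regression in sub-quadratic time and space," arXiv:1911.03034.

Zhang, L. and Janson, L. (2020), "Floodgate: inference for model-free variable importance," arXiv:2007.01283.
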